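# WhiteQueen: An Online Algorithm for Smart Broadcasting under Unknown Feed Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Social platforms rank stories by rules that broadcasters cannot inspect, and organizations reach overlapping audiences through many accounts. Can such a team time its posts nearly as well as an oracle that knows both the ranking and the future? In this paper, we show that it can, provided that more and fresher posts never hurt. The loss in each feed may be an unknown, nonconvex, time-varying function of the team's entire stream of posts in that feed. Our deterministic algorithm, WhiteQueen, observes only the losses it incurs. It is $O(\log n\log\Delta)$-competitive for $n$ followers who each follow at most $\Delta$ members of the team. Up to doubly logarithmic factors, no deterministic algorithm does better even for online set cover, which is a very special case. For one broadcaster, we find the exact optimal ratios: $2$ if the ranking is hidden and $e/(e-1)$ if it can be queried.

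## 1 Introduction

The attention that a story receives depends on where it appears in its readers' feeds. Its author controls neither the competing stories nor the rule that orders them, and she usually does not know the rule. She can only choose when to post and watch how visible she is. Is that enough to post nearly optimally?

Karimi et al. [10] treated this "when-to-post" problem as a convex program for Poisson feeds. Zarezade et al. [18] cast it as stochastic optimal control and obtained the online algorithm RedQueen. Their analysis concerns one broadcaster, chronological feeds and a quadratic loss, and their comparison with a clairvoyant oracle is experimental. They left open algorithmic rankings, other losses such as time at the top, and multiple broadcasters. Reinforcement learning has since been applied to algorithmic rankings [16], without a guarantee against the oracle.

In this paper, we handle algorithmic rankings, general losses and cooperating broadcasters together. We charge a price per post, as the oracle of [18] does, and assume that a fresher stream of posts never has a larger loss. We assume nothing about the competing stories. Our results are as follows.

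- If the ranking treats the members of a team alike, the team can be $O(\log n\log\Delta)$-competitive. This is optimal for deterministic algorithms up to doubly logarithmic factors (Theorem 8 and Proposition 12).
- If the ranking distinguishes $\kappa$ known classes of authors in each feed, the ratio is $O(\kappa\log(\kappa n)\log\Delta)$, and linear dependence on $\kappa$ is necessary (Theorems 8 and 11).
- For one broadcaster and any number of followers, the optimal ratio is $2$, even with randomization. It falls to $e/(e-1)$ if she can evaluate hypothetical schedules (Theorems 4, 10 and 11).

The first result is the main one. The closest earlier result is the randomized $O(\log n\log\Delta)$-competitive algorithm of Azar et al. [2] for set cover with delay. That problem is a special case of ours, and our algorithm is, to our knowledge, the first deterministic one with this ratio for it. The general problem is harder in two ways:

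I. In [2], one service clears all the pending requests of an element. Here, a follower may need one story from the last minute, or a thousand from the last year, or either of the two. Her needs may change at any moment.

II. In [2], the algorithm sees the requests and solves a linear relaxation built from them. Here, it sees one number per follower and is never told which schedule would have lowered that number.

We overcome both difficulties by crediting posts *retroactively*. Each follower values a tentative post at the largest loss per tentative post over all windows around it, and each broadcaster reinvests what her tentative posts earn. This value is a Hardy–Littlewood maximal function, so it accounts for all time scales at once. We apply the maximal inequality once to the followers, which gives the factor $\log n$, and once to the broadcasters, which gives the factor $\log\Delta$.

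**Further related work.** The control approach is developed further in [17]. For one broadcaster and a loss linear in the chronological rank, our problem is TCP acknowledgment, for which the ratios $2$ and $e/(e-1)$ are classical [5, 11]. Bhore et al. [3] study general delay costs for that problem under different monotonicity conditions. When purchases never age, arbitrary monotone constraints on $\Delta$ variables admit a $\Delta$-competitive algorithm [14], and explicitly given linear constraints admit polylogarithmic ratios [1, 8]. From [1] we borrow multiplicative growth and rounding by an exponential potential. Valuing posts by a maximal function was suggested by the weighted inequality of Fefferman and Stein [7].

## 2 Preliminaries

We first fix notation and then recall the one analytic fact that we need.

**Representation of broadcasters and feeds.** A finite team of broadcasters has $n$ followers. Follower $j$ follows a nonempty set $A_j$ of at most $\Delta$ team members, and $F_i$ denotes the followers of broadcaster $i$. A post by $i$ costs $q_i>0$. We fix a cheapest member $i_j$ of $A_j$ and write $p_j=q_{i_j}$.

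A *schedule* $N$ is a finite multiset of times in $[0,T]$. We write $N(W)$ for its number of points in $W$ and $|N|$ for its size. A team schedule $\mathbf N=(N_i)$ delivers the stream $N^j=\sum_{i\in A_j}N_i$ to follower $j$. Inside $O(\cdot)$, logarithms are taken to be at least $1$.

**The maximal inequality.** The following classical lemma is the covering argument behind the Hardy–Littlewood inequality on the line (proven in the Appendix).

**Lemma 1.** *Let $\mu,\nu$ be finite measures on $\mathbb R$, let $c\ge0$, and let $U$ be the union of finitely many intervals $W$, each satisfying $\mu(W)\le c\,\nu(W)$. Then $\mu(U)\le2c\,\nu(\mathbb R)$.*

## 3 Problem Formulation

In this section, we define the admissible losses, describe how one schedule falls behind another, and state the problem.

**Definition of visibility.** Schedule $N$ is *at least as fresh as* $Y$ at time $t$, written $N\succeq_tY$, if
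$$N([a,t])\ge Y([a,t])\qquad\text{for all }a\in[0,t].$$
Equivalently, for every $k$, the $k$-th latest post of $N$ up to time $t$ is at least as recent as that of $Y$, whenever the latter exists.

A ranking may favor some authors over others. We therefore let each $A_j$ be partitioned into at most $\kappa$ known *tiers* of interchangeable authors.

**Definition 2.** A *monotone loss* for follower $j$ is a function $\ell_j(t,\mathbf N)\ge0$, integrable in $t$ for every $\mathbf N$, such that
$$\sum_{i\in G}N_i\succeq_t\sum_{i\in G}Y_i\ \text{ for every tier }G\text{ of }j\quad\Longrightarrow\quad\ell_j(t,\mathbf N)\le\ell_j(t,\mathbf Y).\tag{1}$$

By (1), the loss at time $t$ depends only on posts up to $t$, and it is at most the loss of the empty schedule. The following losses are all monotone with $\kappa=1$.

1. *Chronological feeds.* Let $r_j(t)$ be the rank of the team's latest story in feed $j$. Any nonnegative, nondecreasing, time-varying function of $r_j(t)$ qualifies. Examples are $\frac12s_j(t)r_j(t)^2$ from [18] and the top-$k$ loss $\mathbb I(r_j(t)\ge k)$, which corresponds to the objective of [10].
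2. *Algorithmic feeds.* Stories are sorted by score. Competing stories have arbitrary scores, and the score of a team story is any function of the follower, the time and the story's age that does not increase with age. The loss is any nondecreasing function of the ranks of the team's best story, second best story, and so on.
3. *Repeated exposure.* Each team story has a nonnegative weight that decays with age. The loss is any nonincreasing function of their total weight, such as a threshold or an S-shaped curve.

**Dynamics of visibility.** General losses obey no differential equation. We track instead the number of posts that $N$ would need in order to catch up with $Y$. This number evolves like a queue in which the posts of $Y$ are arrivals and those of $N$ are services. Its busy periods give the following decomposition (proven in the Appendix).

**Proposition 3.** *The set of times at which $N\succeq_tY$ fails is a disjoint union of finitely many intervals $W$, each of the form $[a,b)$ or $[a,T]$, with $Y(W)\ge N(W)+1$.*

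We call these the *lag intervals* of $N$ behind $Y$.

**The when-to-post problem.** The team minimizes $L(\mathbf N)+P(\mathbf N)$, where
$$L(\mathbf N)=\sum_j\int_0^T\ell_j(t,\mathbf N)\,dt,\qquad P(\mathbf N)=\sum_iq_i|N_i|.$$
The oracle knows all the functions $\ell_j$ in advance and pays $\mathrm{OPT}=\inf_{\mathbf Y}\,(L(\mathbf Y)+P(\mathbf Y))$.

An online algorithm knows the network, the prices and the tiers, and observes only the losses of its own schedule. Formally, fix its random bits and suppose that it produces $\mathbf N$ on some instance. On any instance that gives $\mathbf N$ the same losses before time $t$, it must make the same posts in $[0,t]$. The algorithm is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{OPT}$ on every instance fixed in advance.

## 4 Online Broadcasting Algorithms

In this section, we first solve the problem for one broadcaster and then derive WhiteQueen for teams. We end by showing what one broadcaster gains from access to the ranking.

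**Optimizing for one broadcaster.** In the *counter rule*, broadcaster $i$ posts whenever the accumulated loss of her followers reaches a new multiple of $q_i$. The rule is known for delay costs [5, 2]. Proposition 3 extends its guarantee to all monotone losses.

**Theorem 4.** *For any tiers, the counter rule is $(\Delta+1)$-competitive. In particular, it is $2$-competitive for one broadcaster.*

*Proof.* Fix $\mathbf Y$. During a lag interval $W$ of $N_i$ behind $Y_i$, the followers of $i$ accumulate loss at most $q_i(N_i(W)+1)\le q_iY_i(W)$. If $t$ lies in no lag interval of any $i\in A_j$, then $\ell_j(t,\mathbf N)\le\ell_j(t,\mathbf Y)$ by (1). Hence $L(\mathbf N)\le L(\mathbf Y)+P(\mathbf Y)$. Each follower contributes to at most $\Delta$ counters, so $P(\mathbf N)\le\Delta L(\mathbf N)$. ∎

**Optimizing for multiple broadcasters.** Under the counter rule, up to $\Delta$ broadcasters answer the same loss. To do better, a follower must direct her loss toward the broadcasters who also serve other followers well. We describe the algorithm for $\kappa=1$ first. Let
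$$\Lambda=\lceil\log_2(n+1)\rceil,\qquad\beta=16\ln(4\Delta),\qquad h_0=2\Lambda\Delta,\qquad
\varphi(h)=\begin{cases}\Delta,&0\le h\le h_0,\\ h,&h>h_0.\end{cases}$$
Let $\lambda_j(W)=\beta\int_W\ell_j(t,\mathbf N)\,dt$ be the scaled loss observed in feed $j$.

The algorithm works with *drafts*, which are unpublished tokens that each stand for $1/\Delta$ of a post. Broadcaster $i$ pays for a draft with $q_i/\Delta$ units of *credit*, which she receives from her followers. Drafts and credit exist only in the team's bookkeeping.

For each follower $j$, we list the drafts of all members of $A_j$ in order of creation. A *block* $B$ is a nonempty set of consecutive drafts in this list. Its *span* is the time interval from the draft just before $B$ to the draft just after $B$. If there is no earlier draft, the span starts at $0$, and if there is no later one, it ends at the current time. Define
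$$\operatorname{value}_j(B)=\frac{\lambda_j(\operatorname{span}B)}{\varphi(|B|)},\qquad v_j(d)=\max_{B\ni d}\operatorname{value}_j(B).\tag{2}$$
Blocks persist and their spans only grow, so $v_j(d)$ never decreases. At the current time $t$, the total credit that $j$ has given to $i\in A_j$ is
$$c_{ij}=\Big(\frac1\Delta+\mathbb I(i=i_j)\Big)\lambda_j([0,t])+\sum_{d\text{ a draft of }i}v_j(d).\tag{3}$$
The *balance* of $i$ is $\sum_{j\in F_i}c_{ij}$ minus what she has paid for drafts.

To turn drafts into posts, we keep for each follower a backlog $Q_j$, initially $0$, and the weight $\psi_j=(p_j/n)(2^{Q_j}-1)$. Algorithm 1 gives the whole method. We name it after the queen whose memory works both ways [4], since a draft earns credit from losses both before and after its creation.

**Algorithm 1: WhiteQueen.**

```
At every time t, while some broadcaster i has balance ≥ q_i/Δ:
    i pays q_i/Δ and creates a draft; update all credits by (2) and (3)
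    Q_j ← Q_j + 1/Δ for every j in F_i
    if the number of drafts of i is a multiple of Δ:  Post(i)
    while some i' has Σ_{j in F_i'} ψ_j > q_i':       Post(i')

Post(i):  i posts at time t;  Q_j ← max(Q_j − 1, 0) for every j in F_i
```

Credits grow continuously between drafts. A new draft may earn credit at once and so trigger further drafts at the same instant. Our first lemma bounds the total credit, and hence also shows that only finitely many drafts are created.

Let $X_i$ be the schedule of the drafts of $i$, let $X^j=\sum_{i\in A_j}X_i$, and let $\Gamma=\sum_{j}\sum_{i\in A_j}c_{ij}$. The next three lemmas are proven in the Appendix. They require only that the observed losses be nonnegative and bounded by an integrable function.

**Lemma 5 (Credit).** *At every step of the execution, at time $t$, we have $\Gamma\le18\Lambda\sum_j\lambda_j([0,t])$.*

The posts follow the drafts closely in every window, at constant overhead.

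**Lemma 6 (Rounding).** *At the end of the execution, $P(\mathbf N)\le5\Gamma$. Moreover, for every interval $W$, broadcaster $i$ and follower $j$,*
$$\Delta\,(N_i(W)+1)\ge X_i(W)+1,\tag{4}$$
$$\Delta\,N^j(W)\ge X^j(W)-\Lambda\Delta.\tag{5}$$

The central step is that any other schedule pays for all the loss incurred while it is ahead.

**Lemma 7 (Lag).** *Let $\mathbf Y$ be any team schedule, and let $\mathcal W_j$ be the set of lag intervals of $N^j$ behind $Y^j$. Then*
$$\sum_j\sum_{W\in\mathcal W_j}\lambda_j(W)\le\beta\,P(\mathbf Y).$$

For general $\kappa$, we replace follower $j$ by one copy for each of her tiers $G$. This copy follows exactly $G$ and reports the whole loss of $j$. We run Algorithm 1 on the resulting network, which has at most $\kappa n$ followers. This yields our main result.

**Theorem 8.** *For every network, all prices and all monotone losses, WhiteQueen satisfies*
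$$L(\mathbf N)\le\mathrm{OPT},\qquad P(\mathbf N)\le1440\,\kappa\,\lceil\log_2(\kappa n+1)\rceil\,\ln(4\Delta)\;\mathrm{OPT}.$$
*In particular, it is $O(\log n\log\Delta)$-competitive when $\kappa=1$.*

*Proof.* Fix $\mathbf Y$. By (1), we have $\ell_j(t,\mathbf N)\le\ell_j(t,\mathbf Y)$ unless $t$ lies in a lag interval of some copy of $j$. By Lemma 7, the unscaled loss in all these intervals is at most $P(\mathbf Y)$. Thus $L(\mathbf N)\le L(\mathbf Y)+P(\mathbf Y)$, which proves the first bound. The copies report a total scaled loss of at most $\kappa\beta L(\mathbf N)$. Lemmas 5 and 6 therefore give $P(\mathbf N)\le90\lceil\log_2(\kappa n+1)\rceil\,\kappa\beta L(\mathbf N)$. ∎

The algorithm does not use $T$. If the observed losses are piecewise constant, then between drafts and breakpoints each $v_j(d)$ is a maximum of affine functions of time. Also, $|X_i|<\Delta(|N_i|+1)$ by (4). The number of arithmetic operations is therefore polynomial in the size of the network, the number of pieces and the number of posts.

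Since the algorithm is deterministic, Theorem 8 also holds when competitors react to the team. The benchmark is then the best schedule against the stories that they actually posted.

**Corollary 9.** *(a) Non-clairvoyant set cover with delay, on a known system of $n$ elements that each lie in at most $\Delta$ sets, has a deterministic $O(\log n\log\Delta)$-competitive algorithm.*

*(b) Suppose that each $\ell_j$ is monotone, in the order $\succeq_t$, in a weighted stream $\sum_{i\in A_j}a_{ij}N_i$ with known affinities $a_{ij}\in[1,R]$. Then the ratio $O(\kappa\log(\kappa n)\log\Delta)$ is achievable with $\kappa=1+\lfloor\log_2R\rfloor$.*

*Proof.* (a) Take the sets as broadcasters and the elements as followers. A request on $j$ released at time $r$ with delay rate $\delta(t)$ contributes $\delta(t)\,\mathbb I(r\le t,\ N^j([r,t])=0)$ to $\ell_j$. This loss is monotone.

(b) Group $A_j$ into tiers by $\lfloor\log_2a_{ij}\rfloor$. Publish every post of WhiteQueen twice, and report to it the losses actually observed. If $\mathbf N$ is at least as fresh as $\mathbf Y$ in every tier of $j$, then the weighted stream of $2\mathbf N$ is at least as fresh as that of $\mathbf Y$. The proof of Theorem 8 now applies, with the posting cost doubled. ∎

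**Optimizing with access to the ranking.** Consider again one broadcaster, with price $q$ and total loss $\ell=\sum_j\ell_j$. Suppose that she can observe the current loss of $K$ hypothetical schedules $S_1,\dots,S_K$, which we call *shadows*. Let
$$M_0(t)=0,\qquad M_k(t)=\max_{h\le k}\ell(t,S_h).$$
Shadow $k$ earns credit at rate $M_k(t)-M_{k-1}(t)$ and posts whenever its credit reaches a new multiple of $q/K$. At time $0$, the broadcaster picks shadow $k$ with probability
$$\rho_k=\frac{\gamma^{k-1}}{K(\gamma^K-1)},\qquad\gamma=1+\frac1K,$$
and she copies it from then on. These geometric weights are familiar from ski rental and TCP acknowledgment [12, 11]. Sharing the loss through running maxima is what lets them work for every monotone loss.

**Theorem 10.** *This algorithm is $\gamma^K/(\gamma^K-1)$-competitive for all monotone losses. The ratio equals $e/(e-1)+O(1/K)$.*

The proof is in the Appendix.

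## 5 Lower Bounds

Our guarantees concern the worst case, so we assess them by lower bounds rather than experiments.

### 5.1 Hidden rankings

The following theorem is proven in the Appendix. Its argument resembles the one for interleaving several algorithms of unknown running times [9].

**Theorem 11.** *Consider one follower and $\kappa$ broadcasters with unit prices, each in her own tier. No randomized online algorithm is $c$-competitive on all horizons for any $c<\kappa+1$.*

Thus Theorem 4 is exactly optimal for unrestricted tiers, and the linear dependence on $\kappa$ in Theorem 8 is necessary. For one broadcaster, the optimal ratio is $2$.

With access to the ranking, the problem still contains ski rental: let the loss be $1$ until the first post or an unknown deadline, whichever comes first. No randomized algorithm for continuous ski rental has a ratio below $e/(e-1)$ [12]. So the limit in Theorem 10 is optimal as well.

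### 5.2 Overlapping audiences

**Proposition 12.** *A $c$-competitive algorithm for a network with $\kappa=1$ and unit prices yields a $c$-competitive algorithm for unweighted online set cover on the known system $(F_i)$. The reduction preserves determinism.*

*Proof.* We may assume that no element is requested twice. If $j$ is the $s$-th request, let
$$\ell_j(t,\mathbf N)=\mathbb I\big(s-1\le t<s,\ N^j([0,t])=0\big),$$
and give unrequested elements zero loss. To serve request $s$, simulate the interval $[s-1,s)$ and buy the sets of the broadcasters who post. If $j$ remains uncovered, buy any set containing it; the loss in this interval was then $1$. The cover costs at most $L(\mathbf N)+P(\mathbf N)$. The oracle can post an optimal cover at time $0$ and incur no loss. ∎

Alon et al. [1] proved that, for fixed $\delta>0$ and $\log n\le m\le e^{n^{1/2-\delta}}$, some system of $m$ sets on $n$ elements forces every deterministic algorithm to have ratio
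$$\Omega\left(\frac{\log n\log m}{\log\log n+\log\log m}\right).$$
Since we may take $\Delta=m$, Theorem 8 for $\kappa=1$ is optimal among deterministic algorithms up to the denominator. Lower bounds for randomized online set cover appear in [13, 6, 15].

## 6 Conclusions

In this paper, we showed that a team needs no model of the competing stories, and little knowledge of the ranking, to compete with a clairvoyant oracle. When authors are treated alike, unknown monotone losses of the whole posting history admit the classical $O(\log n\log\Delta)$ guarantee of online set cover. For one broadcaster, access to the ranking improves the optimal ratio from $2$ to exactly $e/(e-1)$.

Several questions remain. Our model excludes platforms that punish frequent posting, and it prices posts linearly, whereas the control objective of [18] penalizes the squared intensity. We have not optimized the constants in Theorem 8 or tested the algorithm on data. We also do not know whether the factors $\kappa$ and $\log n\log\Delta$ must multiply.

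## Appendix

### Proof of Lemma 1

Take a minimal subfamily with union $U$. If three intervals share a point, one of them lies in the union of the other two. Hence no point lies in three members of the subfamily. Summing over its members gives $\mu(U)\le c\sum_W\nu(W)\le2c\,\nu(\mathbb R)$. ∎

### Proof of Proposition 3

Let $Z(t)=Y([0,t])-N([0,t])$ and $\underline Z(t)=\min\{0,\min_{s\le t}Z(s)\}$, with $Z(0^-)=\underline Z(0^-)=0$. The relation $N\succeq_tY$ fails exactly when $Z(t)>Z(a^-)$ for some $a\in[0,t]$, that is, when $Z(t)>\underline Z(t)$.

The function $Z-\underline Z$ is a right-continuous step function. The set where it is positive therefore has finitely many components, each of the stated form. Let $W$ be a component with left endpoint $a$. By maximality, $Z(a^-)=\underline Z(a^-)$. The function $\underline Z$ drops only at times when $Z=\underline Z$, so it equals $Z(a^-)$ throughout $W$. Thus $Y([a,t])-N([a,t])\ge1$ for every $t\in W$. To finish, take $t\in W$ no earlier than the last point of $N+Y$ in $W$. ∎

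### Proof of Lemma 5

Fix a step of the execution, reached after finitely many drafts, so that $\Gamma$ is finite. Fix a follower $j$, write $\bar\lambda_j=\lambda_j([0,t])$, and number the drafts in her list $1,\dots,D$. They cut $[0,t]$ into gaps $0,\dots,D$, some possibly of length zero. The block $\{u,\dots,u'\}$ spans the gaps $u-1,\dots,u'$.

Let $a_g$ be the $\lambda_j$-measure of gap $g$. Inside a gap, broadcaster $i_j$ creates no draft, and by (3) her balance grows by at least $a_g$. Hence
$$a_g\le p_j/\Delta.\tag{6}$$

The first term of (3), summed over $i\in A_j$, is at most $2\bar\lambda_j$. For the second term, write $v_j(d)\le v'(d)+v''(d)$. Here $v'$ is the maximum in (2) over blocks of size at most $h_0$, and $v''$ is the maximum over larger blocks, or $0$ if there are none.

*Short blocks.* A block of size at most $h_0$ that contains $d$ spans only gaps $g$ with $d-h_0\le g\le d+h_0-1$. Each gap satisfies this condition for at most $2h_0$ values of $d$. Therefore
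$$\sum_dv'(d)\le\frac{2h_0}{\Delta}\,\bar\lambda_j=4\Lambda\bar\lambda_j.$$

*Long blocks.* By (6), a block of size $h>h_0$ has value at most $(h+1)p_j/(h\Delta)\le2p_j/\Delta$. Let $\mu$ be the counting measure on $\{1,\dots,D\}$, and let $\nu$ put mass $a_g$ at $g+\frac12$. The value of a long block $\{u,\dots,u'\}$ is $\nu(I)/\mu(I)$, where $I=[u-\frac12,u'+\frac12]$. By Lemma 1, for every $z>0$, at most $2\bar\lambda_j/z$ drafts have $v''(d)\ge z$. With $\varepsilon=p_j/(2n\Delta)$, it follows that
$$\sum_dv''(d)\le D\varepsilon+\int_\varepsilon^{2p_j/\Delta}\frac{2\bar\lambda_j}{z}\,dz=D\varepsilon+2\bar\lambda_j\ln(4n).$$
Each of the $D$ drafts cost at least $p_j/\Delta$, and balances are nonnegative. So $Dp_j/\Delta\le\Gamma$, which gives $D\varepsilon\le\Gamma/(2n)$.

Summing over the $n$ followers, we obtain
$$\Gamma\le\frac\Gamma2+\big(2+4\Lambda+2\ln(4n)\big)\sum_j\bar\lambda_j.$$
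Finally, $\Lambda\ge1$ and $4n\le(n+1)^2\le4^\Lambda$, so the coefficient of the sum is at most $9\Lambda$. ∎

### Proof of Lemma 6

Let $\Psi=\sum_j\psi_j\ge0$. A post by $i$ at least halves $\psi_j$ for each $j\in F_i$, because $2^{\max(Q-1,0)}-1\le(2^Q-1)/2$ for $Q\ge0$. So no post increases $\Psi$, and a post by $i'$ in the inner loop lowers $\Psi$ by more than $q_{i'}/2$. In particular, the inner loop terminates.

Before and after each iteration of the outer loop, we thus have $\sum_{j\in F_i}\psi_j\le q_i$ for all $i$. Taking $i=i_j$ gives $\psi_j\le p_j$, and hence $0\le Q_j\le\Lambda$ at these moments.

We have $2^{1/\Delta}-1\le1/\Delta$, and $p_j\le q_i$ for $j\in F_i$. A draft of $i$ therefore raises $\Psi$ by
$$(2^{1/\Delta}-1)\sum_{j\in F_i}\Big(\psi_j+\frac{p_j}n\Big)\le\frac{2q_i}\Delta.$$
Since $\sum_iq_i|X_i|/\Delta\le\Gamma$, the total increase of $\Psi$ is at most $2\Gamma$. The posts of the inner loop thus cost at most $4\Gamma$. The other posts cost at most $\sum_iq_i|X_i|/\Delta\le\Gamma$. This proves $P(\mathbf N)\le5\Gamma$.

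The drafts of $i$ in $W$ are consecutive among her drafts, so $N_i(W)\ge\lfloor X_i(W)/\Delta\rfloor$. This gives (4). During $W$, drafts add $X^j(W)/\Delta$ to $Q_j$, and posts subtract at most $N^j(W)$. The net change is at most $\Lambda$, which gives (5). ∎

### Proof of Lemma 7

For $W\in\mathcal W_j$ and $i\in A_j$, let $\pi_{ij}(W)$ be the credit that $j$ gives to $i$ during $W$, and let
$$z_i(W)=\min\Big\{\Delta,\ \frac{\Delta\,Y_i(W)}{X_i(W)+1}\Big\}.$$
This number measures how far $Y_i$ outpaces the drafts of $i$ in $W$. We bound the sum of the terms $\pi_{ij}(W)\,(z_i(W)-\frac14)^+$ from below and from above.

**Step 1: followers.** We claim that, for every $j$ and every $W\in\mathcal W_j$,
$$\sum_{i\in A_j}\pi_{ij}(W)\big(z_i(W)-\tfrac14\big)^+\ge\tfrac18\lambda_j(W).\tag{7}$$
Abbreviate $\lambda=\lambda_j(W)$, $\pi_i=\pi_{ij}(W)$, $z_i=z_i(W)$, $x_i=X_i(W)$, $y_i=Y_i(W)$ and $x=X^j(W)$.

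If $x\ge1$, the drafts added to the list of $j$ during $W$ form a block. Once the last of them exists, the span of this block contains the elapsed part of $W$. By the end of $W$, each of these drafts has therefore earned at least $\lambda/\varphi(x)$ from $j$. It earned all of this during $W$, because it was created in $W$. Adding the first term of (3), we get
$$\pi_i\ge\lambda\Big(\frac1\Delta+\frac{x_i}{\varphi(x)}\Big),\tag{8}$$
which also holds for $x=0$. We distinguish three cases.

*Case 1: $x\le h_0$.* By Proposition 3, some $i\in A_j$ has $y_i\ge N_i(W)+1$. Then (4) gives $z_i\ge1$, and $y_i\ge1$ gives $z_i\ge\Delta/(x_i+1)$. By (8), $\pi_i\ge\lambda(x_i+1)/\Delta$. Hence $\pi_i(z_i-\frac14)\ge\frac34\pi_iz_i\ge\frac34\lambda$.

*Case 2: $z_i=\Delta$ for some $i\in A_j$.* By (8), $\pi_i(z_i-\frac14)\ge\frac\lambda\Delta(\Delta-\frac14)\ge\frac34\lambda$.

*Case 3: $x>h_0$ and $z_i<\Delta$ for all $i\in A_j$.* Now $z_i=\Delta y_i/(x_i+1)$ for every $i\in A_j$. Since $x>2\Lambda\Delta\ge2\Delta$, inequality (8) gives $\pi_i\ge\lambda(x_i+1)/x$. By Proposition 3 and (5),
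$$\Delta\sum_{i\in A_j}y_i\ge\Delta N^j(W)\ge x-\Lambda\Delta\ge\frac x2.$$
The left side of (7) is therefore at least
$$\frac\lambda x\sum_{i\in A_j}\Big(\Delta y_i-\frac{x_i+1}4\Big)\ge\frac\lambda x\Big(\frac x2-\frac{x+\Delta}4\Big)\ge\frac\lambda8.$$
This proves (7).

**Step 2: broadcasters.** We claim that, for every $i$,
$$\sum_{j\in F_i}\sum_{W\in\mathcal W_j}\pi_{ij}(W)\big(z_i(W)-\tfrac14\big)^+\le2\ln(4\Delta)\,q_i|Y_i|.\tag{9}$$
Let $C_i$ be the measure on $[0,T]$ that records when $i$ receives credit. Her balance lies in $[0,q_i/\Delta]$ just before each instant and after the processing of each instant. So every interval $W$ satisfies $C_i(W)\le(X_i(W)+1)\,q_i/\Delta$.

Fix $z>0$ and consider the pairs $(j,W)$ with $j\in F_i$, $W\in\mathcal W_j$ and $z_i(W)\ge z$. Each of their intervals satisfies $C_i(W)\le q_iY_i(W)/z$. By Lemma 1, the union $U_z$ of these intervals has $C_i(U_z)\le2q_i|Y_i|/z$.

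Two distinct pairs involve different followers or disjoint intervals. The amounts $\pi_{ij}(W)$ are thus separate payments to $i$, all made within $U_z$. Consequently,
$$\sum_{(j,W):\ z_i(W)\ge z}\pi_{ij}(W)\le\frac{2q_i|Y_i|}z.$$
Integrating over $z\in[\frac14,\Delta]$ gives (9), since $z_i(W)\le\Delta$.

**Step 3: conclusion.** Sum (7) over all pairs $(j,W)$ and (9) over all $i$. The left sides agree, so
$$\sum_j\sum_{W\in\mathcal W_j}\lambda_j(W)\le16\ln(4\Delta)\,P(\mathbf Y)=\beta P(\mathbf Y).\qquad∎$$

### Proof of Theorem 10

Let $c_k$ be the total credit of shadow $k$. We first show that $\sum_kc_k\le\mathrm{OPT}$. Fix a schedule $Y$.

During a lag interval $W$ of $S_k$ behind $Y$, shadow $k$ earns at most $(S_k(W)+1)q/K\le qY(W)/K$. Together, the $K$ shadows thus earn at most $q|Y|$ during their lag intervals.

Next, fix $t$ and consider the shadows with $S_k\succeq_tY$ that earn at a positive rate. If there are any, let $k$ be the largest of their indices. Their rates add up to at most $M_k(t)$. Since $M_k(t)>M_{k-1}(t)$, we have $M_k(t)=\ell(t,S_k)\le\ell(t,Y)$. So the shadows earn at most $L(Y)$ outside their lag intervals, and $\sum_kc_k\le L(Y)+q|Y|$.

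Shadow $k$ pays at most $Kc_k$ for its posts, and its loss is at most $\int_0^TM_k(t)\,dt=\sum_{h\le k}c_h$. The expected cost is therefore at most
$$\sum_{h=1}^Kc_h\Big(K\rho_h+\sum_{k\ge h}\rho_k\Big)=\sum_{h=1}^Kc_h\,\frac{\gamma^{h-1}+(\gamma^K-\gamma^{h-1})}{\gamma^K-1}\le\frac{\gamma^K}{\gamma^K-1}\,\mathrm{OPT}.\qquad∎$$

### Proof of Theorem 11

Fix a positive integer $H$ and let $T=(\kappa+1)H$. Define $T$ instances $(i,h)$, for $0\le i\le\kappa$ and $1\le h\le H$, by the monotone losses
$$\ell^{(0,h)}(t,\mathbf N)=\mathbb I(t<h),\qquad\ell^{(i,h)}(t,\mathbf N)=\mathbb I\big(N_i([0,t])<h\big)\quad(i\ge1).$$
On instance $(i,h)$ we have $\mathrm{OPT}\le h$. Indeed, the oracle never posts if $i=0$, and otherwise it makes $h$ posts by $i$ at time $0$. The optima therefore sum to at most $T(H+1)/2$.

Fix the algorithm's random bits and run it on the constant loss $1$. Let $\tau_{0,h}=h$. For $i\ge1$, let $\tau_{i,h}$ be the time of the $h$-th post of $i$ in this run, or $T$ if there is none. Instance $(i,h)$ gives this run the same losses before time $\tau_{i,h}$. On that instance, the algorithm therefore pays at least $\tau_{i,h}$ plus the number of posts that the run makes in $[0,\tau_{i,h}]$.

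Sort the instances by $\tau_{i,h}$, and let $\tau$ be the time of the one in position $s$. If $\tau=T$, this instance costs at least $T\ge s$. Otherwise, each of the first $s$ instances corresponds to its own integer in $[1,\tau]$ or to its own post in $[0,\tau]$, so the cost is again at least $s$.

The costs thus sum to at least $T^2/2$ for every choice of the random bits, and hence in expectation. A $c$-competitive algorithm must have $c\ge T/(H+1)$, which tends to $\kappa+1$ as $H\to\infty$. ∎
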